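# Optimal Output Consensus from Real-time Gradients: Limits of Disturbance Attenuation for ARX Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal output consensus on a strongly connected digraph for identical discrete-time agents. Each agent is an ARX system of order $n$ with unit input delay and arbitrary poles, driven by an arbitrary disturbance. It senses only relative outputs and the gradient of its unknown cost at its current output. The costs are smooth and strongly convex, with condition number at most $\kappa$. Let $\gamma^*(\kappa)$ be the best energy gain from the disturbances to the optimality gap that deterministic controllers can guarantee in every output dimension. For $\kappa\ge14$ we prove

$$\Gamma(\kappa/14)\le\gamma^*(\kappa)\le\Gamma(C_n\kappa).$$

Here $\Gamma$ comes from a convex program that involves only the poles, and $C_n$ depends only on $n$. The lower bound covers nonlinear, time-varying and centralized controllers. A distributed linear time-invariant controller attains the upper bound. As consequences, we locate the solvability threshold of unstable agents within a factor depending only on $n$, and we show that $\gamma^*$ has order $\kappa^{2/3}$ for single integrators. For $r$ simple undamped oscillatory modes, the exponent is $(r+4)/(r+6)$ at almost every choice of frequencies.

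## 1 Introduction

In optimal output consensus, a network of plants must bring all its outputs to the minimizer of a sum of private costs. Tang, Zhu and Lv [1] solved this problem for discrete-time linear agents under disturbances generated by a known exosystem. Their embedded design computes the minimizer from known cost functions, estimates the disturbance from measured outputs, and tracks the result. Optimization and disturbance rejection do not interact in that design.

They do interact when the cost is a feature of the environment. An agent may then sense the gradient only where it currently is [2, 3], and it may have no absolute position sensor. A disturbance common to all agents is invisible in their relative outputs, so it must be inferred through the gradient of an unknown function. If the disturbance also departs from its model, exact rejection is impossible. The question becomes how much attenuation can be achieved.

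Two lines of work are closest. The first assumes an exact exosystem. Internal models give exact tracking for quadratic costs [4], and limits on the rate of linear algorithms for such costs are proved in [5, 6]. Van Scoy and Bianchin [7] synthesize algorithms for general smooth strongly convex costs and observe numerically that the rate depends on the frequency. The second line assumes only a bound on the drift of the minimizer. Madden, Becker and Dall'Anese [8] show that the tracking error of online gradient descent has order $\kappa$, and they prove a general lower bound of order $\sqrt\kappa$. Their matching method keeps querying an outdated cost, which a real-time sensor cannot do. We know of no earlier characterization of the attenuation achievable with real-time gradients of a fixed unknown cost, even for one integrator.

This paper gives such a characterization for ARX agents with unit input delay, up to a factor in $\kappa$ that depends only on the model order. There are two contributions. First, we construct costs that hide a disturbance from every deterministic controller, provided the dimension may grow. Second, we show that a linear controller succeeds whenever no such disturbance exists. Neither bound depends on the graph or the number of agents.

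Several ingredients are classical. The design uses Zames–Falb multipliers [9, 10], the recursive minimization of quadratic forms from $H_\infty$ filtering [11], and dual ascent. The lower bound uses the resisting oracle of [12] and a smoothed maximum, as in [13]. The sensitivity of accelerated methods to displaced query points was analyzed in [14].

Section 2 collects preliminaries and Section 3 states the problem. Section 4 contains the design, the lower bound and the main theorem. Section 5 works out examples, and Section 6 concludes.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm. For a signal $x$, let $\|x\|_T^2=\sum_{t\le T}|x(t)|^2$ and $\Delta x(t)=x(t)-x(t-1)$.

### 2.1 Graph theory

Let $\mathcal G$ be a digraph on $\{1,\dots,N\}$, and let $\mathcal N_i$ be the set of in-neighbors of node $i$. We denote by $L$ the Laplacian of the underlying undirected graph, acting blockwise on stacked vectors. If $\mathcal G$ is strongly connected, $L$ is symmetric positive semidefinite with range $\{\lambda:\sum_i\lambda_i=0\}$. Its pseudoinverse is $L^\dagger$.

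### 2.2 Convex analysis

Let $\psi$ be convex with $\ell$-Lipschitz gradient. Put $e^+=e-\nabla\psi(e)/\ell$ and $\psi^+(e)=\psi(e)-|\nabla\psi(e)|^2/(2\ell)$. A rearrangement of a standard inequality [15, Theorem 2.1.5] gives

$$\langle\nabla\psi(e),e^+-\tilde e^+\rangle\ge\psi^+(e)-\psi^+(\tilde e)\qquad\text{for all }e,\tilde e.\tag{1}$$

For a finite convex function $H$, the Moreau envelope

$$\hat H(y)=\min_x\{H(x)+\tfrac\ell2|y-x|^2\}$$

is convex with $\ell$-Lipschitz gradient. If $x$ is the minimizer, then $\nabla\hat H(y)=\ell(y-x)\in\partial H(x)$.

### 2.3 Filters

A *filter* is a rational function $G(\zeta)=\sum_{j\ge0}G_j\zeta^j$ with no pole in the closed unit disk. It acts on signals by $(Gx)(t)=\sum_jG_jx(t-j)$.

A *history* $v=(v_0,v_1,\dots)\in\ell_2$ lists a scalar signal backwards in time, so that $(Gv)_k=\sum_jG_jv_{k+j}$. Products of filters act by composition. If $v_k=\zeta^k$ with $|\zeta|<1$, then $Gv=G(\zeta)v$.

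Let $\|v\|$ be the $\ell_2$ norm and $\|G\|_2$ the root mean square of $G$ on the unit circle. Then

$$|(Gv)_0|\le\|G\|_2\|v\|.\tag{2}$$

If $G$ and $v$ are real and $\operatorname{Re}G\ge c$ on the circle, then $\langle v,Gv\rangle\ge c\|v\|^2$.

## 3 Problem Formulation

Consider $N$ agents

$$y_i(t)+a_1y_i(t-1)+\dots+a_ny_i(t-n)=u_i(t-1)+w_i(t),\qquad t\ge1.\tag{3}$$

The output $y_i$, input $u_i$ and disturbance $w_i$ take values in $\mathbb R^d$, and $y_i(t)=w_i(t)=0$ for $t\le0$. The coefficients are real and $n\ge1$. Write

$$a(\zeta)=1+a_1\zeta+\dots+a_n\zeta^n=\prod_p(1-p\zeta),$$

where $p$ runs over the $n$ poles with multiplicity. The poles and the disturbances are unrestricted.

Agent $i$ has a fixed cost $f_i:\mathbb R^d\to\mathbb R$.

**Assumption 1.** Each $f_i$ is $\mu$-strongly convex and has $\kappa\mu$-Lipschitz gradient.

**Assumption 2.** The digraph $\mathcal G$ is strongly connected.

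At time $t\ge1$, agent $i$ measures $\nabla f_i(y_i(t))$ and $y_i(t)-y_j(t)$ for $j\in\mathcal N_i$. Messages cross one edge per step. A *controller* is any deterministic causal rule that uses this information. It may depend on $a,\mathcal G,\mu,\kappa$ and $d$, but the costs are unknown to it.

Let $y^*$ minimize $\sum_if_i$, and put $D_i(y,z)=f_i(y)-f_i(z)-\langle\nabla f_i(z),y-z\rangle$. We measure performance by the normalized Lagrangian gap

$$\mathcal E(t)=\frac2\mu\sum_iD_i(y_i(t),y^*)\ \ge\ \sum_i|y_i(t)-y^*|^2.$$

*A level $\gamma$ is achievable if, for every $d$, there are a controller and a constant $\beta$ such that*

$$\sum_{t=1}^T\mathcal E(t)\le\gamma^2\sum_i\|w_i\|_T^2+\beta\sum_i|\nabla f_i(0)|^2\tag{4}$$

*for all $T$, all disturbances and all costs satisfying Assumption 1. The problem is to find the infimum $\gamma^*(\kappa)\in[0,\infty]$ of the achievable levels.*

**Remark 1.** Take a single-input single-output agent $(A,B,C)$ with exosystem matrix $S$, as in [1], and let $a(\zeta)=\det(I-\zeta A)\det(I-\zeta S)$. The Cayley–Hamilton theorem gives (3) with a filtered input and a finitely supported $w_i$. Then (4) implies $y_i(t)\to y^*$, which is the goal of [1]. A general $w_i$ describes departures from the exosystem. Recovering the physical input requires $CB\ne0$ and an inversion of the agent, so our design is intended for minimum-phase agents.

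## 4 Main Results

We first define the index $\Gamma$. The design then has two layers, as in [1]. Since absolute outputs are unavailable, the upper layer generates references for the gradients. A local regulator makes each measured gradient follow its reference.

### 4.1 The attenuation index

For a history $v$, let

$$\|v\|_*=\sum_{k\ge0}\sup_{j\ge k}|v_j|.$$

For real $v$, also let

$$\operatorname{rec}(v)=v_0-\sup_{k\ge1}v_k.$$

The first quantity is the area under the running maximum of the signal's magnitude. The second is the margin by which the latest value breaks the previous record. For $K\ge1$, define

$$\mathcal V_K=\{v\text{ real}:\|v\|_*\le1,\ \operatorname{rec}(v)\ge1/K\},\qquad \Gamma(K)^2=\sup_{v\in\mathcal V_K}\frac{v_0}{\|av\|^2}.\tag{5}$$

The function $\operatorname{rec}$ is concave and at most $v_0$. Hence computing $\Gamma^{-2}$ is a convex program. If $\|v\|_*\le1$, then $|v_k|\le1/(k+1)$, so the unit ball of $\|\cdot\|_*$ and the set $\mathcal V_K$ are compact in $\ell_2$.

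The following lemma turns the index into a multiplier. It is proved in the Appendix.

**Lemma 1.** There is a constant $c_n$, depending only on $n$, with the following property. If $K\ge24$ and $\Gamma(K)<\infty$, there are $\tau,\delta>0$ and a filter $M=m_0-\sum_{k\ge1}m_k\zeta^k$ such that

$$m_k\ge0,\qquad M(1)\ge\tau,\qquad1\le m_0\le2(n+1).$$

Moreover, with $P=(1-\zeta)/(1+\delta-\zeta)$ and $\theta=\tau\Gamma(K)^2/64$, every real history satisfies

$$\Omega(v):=\langle v,Mv\rangle+\theta\|Pav\|^2\ge\max\Big\{\tau\|v\|^2,\ \frac{v_0^2}2,\ \frac K{c_n}(Mv)_0^2\Big\}.\tag{6}$$

### 4.2 Optimal signal generation

In this subsection and the next, we scale the costs so that $\mu=2$. The letter $c$ denotes constants independent of $T$, $d$, the costs, the disturbances and the step size $\alpha$ below.

The references are generated by

$$\lambda(t+1)=\lambda(t)-\alpha Ly(t-N),\qquad\lambda(t)=0\ \text{ for }t\le1.\tag{7}$$

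Under Assumption 2, a relative measurement made at one end of an edge can be relayed to the other end within $N$ steps. Thus (7) is distributed.

For the analysis, define $z_i(t)$ by $\nabla f_i(z_i(t))=\lambda_i(t)$ for $t\ge1$. Write $\mathcal E_T=\sum_{t=1}^T\mathcal E(t)$.

**Lemma 2.** Under Assumptions 1 and 2, we have $\|\Delta\lambda\|_T^2\le c\alpha^2\mathcal E_T$ and

$$\mathcal E_T\le\sum_{t=1}^T\sum_iD_i(y_i(t),z_i(t))+c\alpha\mathcal E_T+\frac c\alpha\sum_i|\nabla f_i(0)|^2.$$

**Proof.** Put $\bar y_i=y_i-y^*$ and $\lambda_i^*=\nabla f_i(y^*)$. The first bound follows from $Ly=L\bar y$.

The vector $\lambda-\lambda^*$ lies in the range of $L$. Hence $V=\langle\lambda-\lambda^*,L^\dagger(\lambda-\lambda^*)\rangle/(2\alpha)$ satisfies

$$V(t+N+1)-V(t+N)=-\langle\lambda(t+N)-\lambda^*,\bar y(t)\rangle+\tfrac\alpha2\langle\bar y(t),L\bar y(t)\rangle.$$

Also $\lambda(t+N)-\lambda(t)=-\alpha\sum_{s=t-N}^{t-1}Ly(s)$. Summing over $t$ gives

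$$\sum_{t=1}^T\langle\lambda(t)-\lambda^*,\bar y(t)\rangle\le c|\lambda^*|^2/\alpha+c\alpha\mathcal E_T.$$

Assumption 1 bounds $|y^*|$, and hence $|\lambda^*|$, by $c\max_i|\nabla f_i(0)|$. The lemma now follows from the identity

$$D_i(y_i,y^*)=D_i(y_i,z_i)-D_i(y^*,z_i)+\langle\lambda_i-\lambda_i^*,\bar y_i\rangle$$

and the inequality $D_i\ge0$. ∎

### 4.3 Local gradient regulation

We drop the agent index. Set $\ell=4(n+1)\kappa$ and $\hat\ell=\ell+1$. Choose $C_n$ so that $K=C_n\kappa\ge\max\{24,c_n\hat\ell\}$ for all $\kappa\ge1$. Suppose that $\Gamma(K)<\infty$, and take $M,P,\theta$ from Lemma 1.

Let $g(t)=\nabla f(y(t))-\lambda(t)$ for $t\ge1$, and put $g(t)=u(t-1)=0$ for $t\le0$. For a square-summable signal $(e(s))_{s\le t}$, define

$$Q_t(e)=\theta\|P(ae-\zeta u)\|_t^2+\sum_{s\le t}\big\langle e(s)-g(s),\,[M(e-g/\hat\ell)](s)\big\rangle.$$

In each coordinate the quadratic part of $Q_t$ is $\Omega$. By (6), $Q_t$ has a unique minimizer. At time $t\ge0$ the agent computes

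$$\begin{aligned}
&\hat e=\arg\min Q_t,\\
&\hat e(t+1)=\frac{\hat\ell}{\ell m_0}\sum_{k\ge1}m_k\,(\hat e-g/\hat\ell)(t+1-k),\\
&u(t)\ \text{ such that }\ [P(a\hat e-\zeta u)](t+1)=0.
\end{aligned}\tag{8}$$

The last equation is solvable because $P(0)\neq0$. The resulting map from $g$ to $u$ is causal, linear and time-invariant.

**Lemma 3.** Under Assumption 1 and the control (8),

$$\sum_{t=1}^TD(y(t),z(t))\le\tfrac12\Gamma(K)^2\|w\|_T^2+c\|\Delta\lambda\|_T^2+c|\nabla f(0)|^2.$$

**Proof.** We first show that $Q_t\ge0$ for all $t$. This is clear for $t=0$.

Regard $Q_{t+1}$ as a function of both $e$ and the next measurement $g(t+1)$. In each coordinate its quadratic part is

$$\Omega(v)-g\big[(Mv)_0+m_0v_0/\hat\ell\big]+m_0g^2/\hat\ell.$$

By (6), $K\ge c_n\hat\ell$ and $2m_0\le\hat\ell$, each of the two terms in the bracket has modulus at most $(m_0\Omega(v)/\hat\ell)^{1/2}$. So this form is nonnegative, and $Q_{t+1}$ is jointly convex.

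Consider the point $e=\hat e$, $g(t+1)=\hat e(t+1)$. There $Q_t$ is stationary. The new squared residual and both factors of the new inner product vanish, by (8). This point is therefore a joint minimizer, with value $\min Q_t\ge0$. The induction is complete.

Now let $e=y-z$, with $z(t)=0$ for $t\le0$. For $t\ge1$, define

$$\varphi_t(x)=D(z(t)+x,z(t)),\qquad\psi_t(x)=\varphi_t(x)-\tfrac12|x|^2.$$

The function $\psi_t$ is convex, has $2\kappa$-Lipschitz gradient, and satisfies $\psi_t\ge\varphi_t/2\ge0$. Its gradient at $e(t)$ is $\tilde g(t)=g(t)-e(t)$.

Put $e^+=e-\tilde g/\ell$ and $H_t=\psi_t^+(e(t))$, both zero for $t\le0$. Since $|\tilde g(t)|^2\le4\kappa\psi_t(e(t))$ and $\ell\ge4\kappa$, we have $H_t\ge\varphi_t(e(t))/4$.

Inequality (1) with $\tilde e=0$ gives $\langle\tilde g(t),e^+(t)\rangle\ge H_t$. For $1\le s<t$, the gradients of $\psi_t$ and $\psi_s$ differ everywhere by at most $4\kappa|z(t)-z(s)|$. Both functions and their gradients vanish at the origin. So (1), applied to $\psi_t$, also gives

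$$\langle\tilde g(t),e^+(t)-e^+(s)\rangle\ge H_t-H_s-c|z(t)-z(s)|\big(|e(t)|+|e(s)|\big).$$

Write $M=M(1)+\sum_{k\ge1}m_k(1-\zeta^k)$ and $\Phi=\sum_{t=1}^T\varphi_t(e(t))\ge\|e\|_T^2$. We have $\sum_{t\le T}(H_t-H_{t-k})\ge0$ and $\sum_kkm_k<\infty$. Therefore

$$\sum_{t\le T}\langle\tilde g(t),(Me^+)(t)\rangle\ge\frac\tau4\Phi-c\|\Delta z\|_T\sqrt\Phi.\tag{9}$$

On the other hand, $e-g/\hat\ell=(\ell/\hat\ell)e^+$ and $ae-\zeta u=w-az$. The filter $P$ has modulus at most one on the circle and contains the factor $1-\zeta$. Thus $Q_T(e)\ge0$ bounds the left side of (9) by $4\theta\|w\|_T^2+c\|\Delta z\|_T^2$. Young's inequality yields

$$\Phi\le32(\theta/\tau)\|w\|_T^2+c\|\Delta z\|_T^2.$$

Finally, strong convexity gives $4\|\Delta z\|_T^2\le|\nabla f(0)|^2+\|\Delta\lambda\|_T^2$. ∎

### 4.4 Costs that hide the disturbance

Each history in $\mathcal V_{\kappa/14}$ produces an obstruction. We run shifted copies of it in orthogonal directions, and build a cost whose gradient reveals each copy only when that copy reaches its record.

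**Lemma 4.** Let $\kappa\ge14$ and $v\in\mathcal V_{\kappa/14}$. Every achievable level satisfies

$$v_0\le\gamma^2\|av\|^2.$$

If (4) is required only with $\sum_i|y_i(t)-y^*|^2$ in place of $\mathcal E(t)$, then $\|v\|^2\le2\gamma^2\|av\|^2$. Both conclusions hold even if all measurements are shared without delay.

**Proof.** Truncating $v$ keeps it in $\mathcal V_{\kappa/14}$, and the truncations converge in $\ell_2$. We may therefore assume that $v$ has a last nonzero entry $v_{k-1}$. In this proof, put

$$\ell=\kappa-1,\qquad\varrho=\kappa/\ell,\qquad\bar v=\sup_{j\ge1}v_j\ge0.$$

*Step 1: the disturbance profile.* Let $\pi_0=1$, and $\pi_m=\max_{j\ge m}|v_j|$ for $1\le m<k$. Then $\sum_{m\ge1}\pi_m\le1$. Define

$$X(j)=\big(\sqrt{\pi_m}\,v_{j+m}\big)_{0\le m<k}\in\mathbb R^k,\qquad j\ge0.$$

These vectors satisfy

$$\|v\|^2\le\sum_j|X(j)|^2\le2,\qquad\sum_j|(aX)(j)|^2\le2\|av\|^2,\tag{10}$$

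where $a$ acts on each component as on a history.

Fix $T$ and work in $(\mathbb R^k)^T$. For $1\le t\le b\le T$, put $X_{t,b}=X(b-t)$, and put $X_{t,b}=0$ for $t\le0$. Let $\mathcal S_t$ be the set of points whose block $b$ equals $X_{t,b}$ for all $b\ge t$. The earlier blocks are arbitrary.

For $0\le s<t\le T$, define a vector $\eta_{st}$ as follows. Its blocks $b<t$ are zero, and its blocks $b>t$ are $X_{s,b}-X_{t,b}$. Its block $t$ is the vector $\xi_{st}$ with entries

$$(\xi_{st})_0=3,\qquad(\xi_{st})_m=\frac{\Pi_m}{\sqrt{\pi_m}}\big(v_m-\mathbf 1_{s\ge1}\,v_{m+t-s}\big)\quad(1\le m<k).$$

Here $\Pi_m\le2$ is the sum of $\pi_l$ over those $l\ge0$ with $1\le m-l\le T-t$. It follows that

$$|\xi_{st}|^2\le9+16\sum_{m\ge1}\pi_m\le25.$$

For $1\le j\le t$, collecting equal shifts gives

$$\sum_{b>t}\langle X_{t,b}-X_{s,b},X_{j,b}\rangle=\sum_{m=1}^{k-1}\Pi_m\big(v_m-\mathbf 1_{s\ge1}v_{m+t-s}\big)v_{m+t-j}.$$

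The right side equals $\langle\xi_{st},X_{j,t}\rangle-3v_{t-j}$. Hence

$$\langle\eta_{st},y\rangle=3v_{t-j}\qquad\text{for }y\in\mathcal S_j,\ 1\le j\le t.\tag{11}$$

*Step 2: the cost.* Give the edge $(s,t)$ the affine weight $\langle\eta_{st},y\rangle-3\varrho\bar v$. Let $H_j(y)$ be $3\varrho\bar v$ plus the largest total weight of an increasing path from $0$ to $j$. Set

$$H=\max\{0,H_1,\dots,H_T\}.$$

Then $H$ is convex, $H\ge0$ and $H(0)=0$. Let $\hat H$ be its Moreau envelope with parameter $\ell$. We claim that, for $y\in\mathcal S_j$,

$$\nabla_b\hat H(y)=-X_{j,b}\quad(b>j),\qquad\hat H(y)\ge v_0.\tag{12}$$

Let $x$ minimize $H_j(x)+\frac\ell2|y-x|^2$. Then $\ell(y-x)$ is a convex combination of slopes of paths ending at $j$. By telescoping, a path with last edge $(s,j)$ has slope $-X_{j,b}$ in each block $b>j$, and slope $\xi_{sj}-X_{s,j}$ in block $j$. Thus

$$x_b=\varrho X_{j,b}\quad(b>j),\qquad x_j=\varrho X_{j,j}-\nu/\ell,\qquad|\nu|\le5+2\sqrt2<8.$$

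By (11), an edge into a node $t>j$ has weight $3\varrho(v_{t-j}-\bar v)\le0$ at $x$. An edge into $j$ has weight at least $(3\kappa\operatorname{rec}(v)-40)/\ell>0$.

Given any path, delete its nodes beyond $j$ and append $j$ if it is missing. This does not decrease the weight at $x$. Since also $H_j(x)>0$, we get $H(x)=H_j(x)$. As $H\ge H_j$ everywhere, $x$ is also the minimizer defining $\hat H(y)$. This proves the first part of (12).

For the second part, the one-edge path gives $H\ge\langle\eta_{0j},\cdot\rangle$. Hence $\hat H(y)\ge3v_0-|\eta_{0j}|^2/(2\ell)$. This is at least $v_0$, because $|\eta_{0j}|^2\le27$ and $\ell\ge13/v_0$.

*Step 3: the interaction with a controller.* Take $d=(k+N)T$ and a controller satisfying (4) in this dimension. We will choose isometries $U_b:\mathbb R^k\to\mathbb R^d$ with mutually orthogonal ranges. Every agent gets the cost $\mu f$, where

$$f(y)=\tfrac12|y|^2+\hat H(U_1^\top y,\dots,U_T^\top y).$$

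Assumption 1 holds, $y^*=0$, and the last term of (4) vanishes.

Extend $X_{t,b}$ to $t>b$ by the unforced recursion (3). Give every agent the disturbance whose response is $\sum_bU_bX_{t,b}$. By (10), each block $b\ge k$ contributes at most $2\|av\|^2$ to its energy. So

$$\|w_i\|_T^2\le2T\|av\|^2+O(1),$$

where the last term does not depend on $T$. The outputs are

$$y_i(t)=y_i^u(t)+\sum_bU_bX_{t,b},$$

where the response $y_i^u(t)$ to the inputs is determined by the measurements before time $t$.

At time $t$, choose $U_t$ orthogonal to the earlier isometries and to all $y_i^u(s)$ with $s\le t$. The dimension is large enough for this. Since later isometries obey the same rule, $(U_b^\top y_i(t))_b$ is a point of $\mathcal S_t$ that does not depend on how they are chosen.

By (12), all terms containing $U_b$ with $b>t$ cancel in $\nabla f(y_i(t))$. The relative outputs are $y_i^u(t)-y_j^u(t)$. The measurements at time $t$ are therefore determined by the choices made so far. The recursion is well defined and yields one fixed cost and one fixed disturbance.

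For this instance, (12) gives $\mathcal E(t)\ge2Nv_0$ for $1\le t\le T$. Also (10) gives $|y_i(t)|^2\ge\|v\|^2$ for $1\le t\le T-k+1$. Substitute these bounds in (4), divide by $NT$, and let $T\to\infty$. ∎

### 4.5 Solvability of the attenuation problem

**Theorem 1.** Consider the agents (3) under Assumptions 1 and 2. There is a constant $C_n$, depending only on $n$, such that for $\kappa\ge14$,

$$\Gamma(\kappa/14)\le\gamma^*(\kappa)\le\Gamma(C_n\kappa).$$

For every $\kappa\ge1$ with $\Gamma(C_n\kappa)<\infty$, the distributed linear time-invariant controller (7)–(8) achieves the level $\Gamma(C_n\kappa)$ when $\alpha>0$ is small enough.

**Proof.** The lower bound is Lemma 4. Lemmas 2 and 3 give

$$(1-c\alpha-c\alpha^2)\,\mathcal E_T\le\tfrac12\Gamma(C_n\kappa)^2\sum_i\|w_i\|_T^2+c(1+\alpha^{-1})\sum_i|\nabla f_i(0)|^2.$$

Choose $\alpha$ so that the factor on the left is at least $1/2$. ∎

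Thus any level that nonlinear centralized controllers achieve at condition number $14C_n\kappa$ is achieved by a distributed linear controller at condition number $\kappa$. The theorem also shows when a finite level exists.

**Corollary 1.** In the setting of Theorem 1, let $K_*$ be the infimum of $\|v\|_*/\operatorname{rec}(v)$ over real histories with $av=0$ and $\operatorname{rec}(v)>0$. Then $\gamma^*(\kappa)$ is finite if $\kappa<K_*/C_n$ and infinite if $\kappa>14K_*$. Moreover, $K_*=\infty$ exactly when no pole lies outside the unit circle.

**Proof.** By compactness, $\Gamma(K)=\infty$ exactly when $\mathcal V_K$ contains a solution of $av=0$. This gives the first claim. If all poles satisfy $|p|\le1$, the only square-summable solution is zero. If $|p|>1$, then $v_k=\operatorname{Re}p^{-k}$ is a solution with $\operatorname{rec}(v)>0$. ∎

**Remark 2.** The upper bound holds in every dimension, including the scalar case of [1]. The lower bound needs the dimension to grow with the horizon, as in [12, 13], and makes no claim for a fixed $d$. The constant $C_n$ in our proof grows exponentially with $n$. The graph affects $\alpha$ and $\beta$, which we have not optimized. Unlike the generator in [1], the generator (7) needs initialization.

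## 5 Examples

We evaluate the bounds for integrators and oscillators. In this section $a$ is fixed, $\kappa\to\infty$, and constants may depend on $a$.

**Corollary 2.** Under Assumptions 1 and 2, the following statements hold.

1. If $a=(1-\zeta)^m$, then $\gamma^*=\Theta(\kappa^{2/3})$ for $m=1$, and $\gamma^*=\Theta(\kappa^{m/2})$ for $m\ge2$.
2. Suppose the poles are simple and consist of $e^{\pm\mathrm i\omega_1},\dots,e^{\pm\mathrm i\omega_r}$, with $0<\omega_l<\pi$, and possibly $1$. Then
$$c\,\kappa^{2/3}\le\gamma^*\le C\,\kappa^{(r+4)/(r+6)}.$$
If every $\omega_l/\pi$ is rational, then $\gamma^*=\Theta(\kappa^{2/3})$. For almost every $\omega$, we have $\log\gamma^*/\log\kappa\to(r+4)/(r+6)$. If $r=1$ and $\omega_1/\pi$ is irrational, then $\limsup\gamma^*/\kappa^{5/7}>0$.

All of these remain true if $\mathcal E(t)$ is replaced by $\sum_i|y_i(t)-y^*|^2$.

**Proof.** It suffices to prove the upper bounds for $\Gamma$ and the lower bounds for the squared distance.

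*Upper bounds.* Let $m$ be the common multiplicity of the poles, and let $v\in\mathcal V_K$. Then $av\ne0$. We may assume $\|av\|<1$, since otherwise the ratio in (5) is at most one. Write $\|av\|=s^{m+1/2}$.

On the unit circle, let $x(\zeta)$ be $s$ plus the distance from $\zeta$ to the nearest zero of $a$. Apply Lemma 5 of the Appendix with all widths equal to $s$. Together with (2), it gives, for every filter $G$,

$$|(Gv)_0|\le C(\|v\|+\sqrt s)\,\big\|G\cdot(s/x)^{\min\{m,2\}}\big\|_2.\tag{13}$$

Take $G=\zeta^k$ and use $\|v\|^2\le\sup_k|v_k|$. This yields $\|v\|\le C\sqrt s$ and $v_0\le Cs$. The ratio in (5) is therefore at most $Cs^{-2m}$, and it remains to bound $s$ from below.

For a probability vector $(h_k)_{k\ge1}$, put $G=1-\sum_kh_k\zeta^k$. Then $(Gv)_0\ge1/K$. Inequality (13) extends to such $G$ by uniform approximation.

If $m\ge2$, the choice $G=1-\zeta$ gives $1/K\le Cs^2$, as required.

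If $m=1$, let $\bar k=\sum_kkh_k$, and let $\sigma$ be the largest value of $|G|$ at a zero of $a$. Then

$$|G|^2\le2\sigma^2+2\sum_kh_k\min\{4,k^2x^2\}.$$

Integrating in (13) gives

$$1/K\le C\big(s\sigma+s^{3/2}\bar k^{1/2}\big).\tag{14}$$

When all poles are roots of unity, put the whole mass of $h$ on a common period. Then $\sigma=0$, so $s\ge cK^{-2/3}$.

For general frequencies, consider rotation by $\omega$ on $(\mathbb R/2\pi\mathbb Z)^r$. Let $h$ be the law of the first return time to $[0,\epsilon]^r$, from a uniform starting point in that box. Kac's inequality [16] says that the mean return time to a set is at most the reciprocal of its probability. Thus $\bar k\le(2\pi/\epsilon)^r$.

The return map preserves the uniform law. The displacement inside the box therefore has mean zero, and each of its coordinates has modulus at most $\epsilon$. Taylor's formula gives $\sigma\le\epsilon^2/2$. With $\epsilon=s^{1/(r+4)}$, inequality (14) becomes $1/K\le Cs^{(r+6)/(r+4)}$.

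*Lower bounds.* We use the second conclusion of Lemma 4, with $K=\kappa/14$. For $m\ge2$, take $v_k=s(1-s)^k$ with $s=K^{-1/2}$. Then $v\in\mathcal V_K$ and $av=s^mv$, which gives the claim.

For $m=1$, put $b_k=r^{-1}\sum_l\cos k\omega_l$, or $b_k=1$ for the integrator. Choose an integer $J\ge1$ and $\chi\in(0,1]$ such that $1-b_k\ge\chi$ for $1\le k<J$. Define

$$s=\chi^2/J,\qquad v_k=\frac s2\Big[(1-s)^k+\chi(1-1/J)^k\Big]b_k,$$

with $0^0=1$. Then $\|v\|_*\le(1+\chi^3)/2\le1$.

Both summands attain their maximum at $k=0$. The first gives $v_0-v_k\ge s\chi/2$ for $1\le k<J$. The second gives $v_0-v_k\ge s\chi/4$ for $k\ge J$. So $v\in\mathcal V_K$ whenever $K\ge4J/\chi^3$.

Since $a$ vanishes at the frequencies of $b$,

$$\|av\|\le C\big(s^{3/2}+s\chi J^{-1/2}\big)\le Cs^{3/2}.$$

Since $b_k^2$ has positive mean, $\|v\|^2\ge cs$ for small $s$. The gain is thus at least $cJ/\chi^2$.

Taking $J=1$ and $\chi=(4/K)^{1/3}$ gives the order $K^{2/3}$.

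For almost every $\omega$ and every $\nu>1/r$, the Borel–Cantelli lemma gives $\max_l\operatorname{dist}(k\omega_l,2\pi\mathbb Z)\ge ck^{-\nu}$ for all $k\ge1$. We may then take $\chi=cJ^{-2\nu}$ and obtain the exponent $(1+4\nu)/(1+6\nu)$. Let $\nu$ decrease to $1/r$.

Finally, let $r=1$ with $\omega_1/\pi$ irrational. If $J$ is a continued-fraction denominator of $\omega_1/2\pi$, then $\operatorname{dist}(k\omega_1/2\pi,\mathbb Z)>1/(2J)$ for $1\le k<J$ [17]. Taking $\chi=cJ^{-2}$ gives the order $K^{5/7}$ along a sequence. ∎

For example, the exosystem in the simulation of [1] rotates by one radian per step. If its two modes are the only poles in (3), the smallest exponent in a bound $\gamma^*=O(\kappa^{\vartheta})$ is $\vartheta=5/7$. For the nearby angle $\pi/3$ it is $2/3$.

## 6 Conclusions

For ARX agents with unit input delay that sense only gradients and relative outputs, one convex program determines the best dimension-uniform attenuation by deterministic controllers. The characterization is tight up to a factor in the condition number that depends only on the model order. Within this factor, nonlinear and centralized control offer no advantage over a distributed linear design. The corresponding limits in a fixed dimension, for randomized controllers, and for nonminimum-phase agents with bounded inputs are not settled here.

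## Appendix: Proof of Lemma 1

Here $C$ denotes constants depending only on $n$. For each pole $p$, choose $o_p$ on the unit circle with $p\,o_p=|p|$, and put $\rho_p=\max\{1,|p|\}$.

**Lemma 5.** Suppose that all poles satisfy $|p|\le2$. Choose widths $s_p\in(0,1]$ with $s_p\ge1-1/\rho_p$, and let $x_p(\zeta)=|\zeta-o_p|+s_p$. There are filters $R$ and $F_p$, possibly complex, with $Ra+\sum_pF_p=1$ such that on the unit circle

$$|F_p|\le C\,\frac{s_p^2}{x_p^2},\qquad|R|\le\frac C{\prod_p(|1-p\zeta|+x_p)}.$$

**Proof.** Put

$$t_p=\frac{1+s_p-1/\rho_p}{1+s_p-\bar o_p\zeta},\qquad S_p=1-t_p^2.$$

On the closed disk, the denominator has modulus at least $\max\{s_p,x_p/2\}$. Hence $|t_p|\le\min\{2,4s_p/x_p\}$.

The numerator of $1-t_p$ is $1/\rho_p-\bar o_p\zeta$. If $|p|\ge1$, it equals $(1-p\zeta)/\rho_p$. If $|p|<1$, its modulus is at most $2|1-p\zeta|$. So $S_p/(1-p\zeta)$ is a filter, bounded by both $12/x_p$ and $5/|1-p\zeta|$.

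Order the poles, and take $R=a^{-1}\prod_pS_p$ and $F_p=t_p^2\prod_{q\text{ before }p}S_q$. The identity follows by telescoping. ∎

We now prove Lemma 1 in three steps.

*Step 1: a preliminary multiplier.* For $E>0$, let

$$\mathcal B_E=\{v\text{ real}:\|v\|_*\le1,\ \|av\|\le E\}.$$

This set is compact, convex and symmetric, and it is preserved by deleting the first entry of $v$.

The maximum of $\operatorname{rec}$ on $\mathcal B_E$ is concave in $E$, hence continuous for $E>0$. It equals $1$ at $E=1$, as the unit impulse shows. It is below $1/K$ for small $E$, because $\Gamma(K)<\infty$. Choose $E\in(0,1]$ at which it equals $2/K$.

Let $\Lambda=\max_{\mathcal B_E}v_0\ge2/K$. A maximizer of $v_0$ has $\operatorname{rec}\ge0$, since its shifts lie in $\mathcal B_E$. Its average with a maximizer of $\operatorname{rec}$ lies in $\mathcal V_K$ and has first entry at least $\Lambda/2$. Therefore

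$$\Lambda\le2\Gamma(K)^2E^2.\tag{15}$$

Since $|v_k|\le1/(k+1)$ on $\mathcal B_E$, every $v\in\mathcal B_E$ satisfies

$$\min_{1\le k\le\lceil K\rceil}(v_0-v_k)\le4/K.$$

The minimax theorem gives a probability vector $h$ on $\{1,\dots,\lceil K\rceil\}$ with $v_0-\sum_kh_kv_k\le4/K$ throughout $\mathcal B_E$. Set

$$\tau=\frac2{K\Lambda}\le1,\qquad\varepsilon=\frac6K,\qquad M_0=1+\tau-\sum_kh_k\zeta^k.$$

By symmetry and scaling,

$$|(M_0v)_0|\le\varepsilon\max\{\|v\|_*,\ \|av\|/E\}.\tag{16}$$

This extends to complex $v$: multiply by a phase and take the real part.

*Step 2: estimates on the circle.* Let $|\zeta'|=1-s<1$ and $|\zeta|\le1$. Then

$$|\zeta^k-\zeta'^k|\le|\zeta-\zeta'|\,\frac{1-|\zeta'|^k}s,\qquad s\le\sum_kh_k(1-|\zeta'|^k)\le|M_0(\zeta')|.$$

Consequently,

$$|M_0(\zeta)|\le\big(1+|\zeta-\zeta'|/s\big)\,|M_0(\zeta')|.\tag{17}$$

If $|p|>1$, apply (16) to $v_k=p^{-k}$. This gives

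$$(1-1/|p|)\,|M_0(1/p)|\le\varepsilon.\tag{18}$$

In particular $(1-1/|p|)^2\le\varepsilon\le1/4$, so every pole satisfies $|p|\le2$.

Put $A_p(s)=\prod_q(|1-q\,o_p|+s)$, with $q$ running over all poles. Define $\sigma_p\in(0,1]$ by $\sqrt{\sigma_p}A_p(\sigma_p)=E$. Apply Lemma 5 with

$$s_p=\max\{\sigma_p,\ 1-1/\rho_p\}.$$

Fix $p$. Let $s$ range over the numbers $2^js_p\le1$ with $j\ge0$, and put $\zeta_s=(1-s)o_p$. For complex coefficients with $\sum_s|c_s|^2=1$, consider

$$v_k=\sum_sc_s\,\frac{E\sqrt s}{A_p(s)}\,\zeta_s^k.$$

Then $\|v\|_*\le\sum_s\sqrt{\sigma_p/s}\le4$.

The histories $(\sqrt s\,\zeta_s^k)_k$ at scales $j$ and $j'$ have inner product of modulus at most $2^{-|j-j'|/2}$. Also $|a(\zeta_s)|\le2^nA_p(s)$. Hence $\|av\|\le CE$. Applying (16) and optimizing over the coefficients yields

$$\sum_s\frac{s\,|M_0(\zeta_s)|^2}{A_p(s)^2}\le\frac{C\varepsilon^2}{E^2}.\tag{19}$$

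At a given point of the circle, choose $p$ minimizing $x_p$. For every pole $q$,

$$|1-q\,o_p|+x_p\le3(|1-q\zeta|+x_q).$$

So $|R|\le C/A_p(x_p)$ at that point.

For each $p$, the sets $\{s\le x_p\le6s\}$ cover the circle. Each has length at most $Cs$, and on it (17) gives $|M_0|\le8|M_0(\zeta_s)|$. Summing (19) over $p$, we obtain

$$\|M_0R\|_2\le C\varepsilon/E.\tag{20}$$

We also have $s_p|M_0((1-s_p)o_p)|\le C\varepsilon$. This follows from (19) if $s_p=\sigma_p$, and from (18) otherwise. By (17), on the circle,

$$|M_0|\le C\varepsilon\,x_p/s_p^2.\tag{21}$$

*Step 3: the final multiplier.* Define

$$\tau_p=\frac\varepsilon{s_p},\qquad B_p=\frac{\tau_pM_0}{\tau_p+M_0},\qquad M=M_0+\sum_pB_p.$$

Expand $B_p=\tau_p-\tau_p^2/(\tau_p+M_0)$ in powers of $\sum_kh_k\zeta^k$. All its nonconstant Taylor coefficients are nonpositive. Moreover, $B_p(0)$ and $B_p(1)$ are positive, and $|B_p|\le|M_0|$ on the closed disk. Thus $M$ has the required form and $|M|\le(n+1)|M_0|$.

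For real $v$ and $k\ge1$,

$$\langle v,(1-\zeta^k)v\rangle\ge\tfrac12(\|v\|^2-\|\zeta^kv\|^2)\ge\tfrac12v_0^2.$$

The filter $1/B_p=1/\tau_p+1/M_0$ has real part at least $1/\tau_p$. Applying it to $B_pv$ gives $\langle v,B_pv\rangle\ge\|B_pv\|^2/\tau_p$. Therefore

$$\langle v,Mv\rangle\ge\tau\|v\|^2+\tfrac12v_0^2+\frac1\varepsilon\sum_ps_p\|B_pv\|^2.\tag{22}$$

This proves the first two bounds in (6).

Take $\delta=\varepsilon\tau$. Then $|P|\le1$ on the circle and $\|1-P\|_2^2\le\delta$. Use the identity

$$M=(MR)\,Pa+\sum_p\frac{MPF_p}{B_p}\,B_p+M(1-P).$$

By (21),

$$|M/B_p|\le(n+1)(1+|M_0|/\tau_p)\le Cx_p/s_p.$$

Hence $\|MPF_p/B_p\|_2\le C\|s_p/x_p\|_2\le C\sqrt{s_p}$. Now (2), (20) and (22) give

$$(Mv)_0^2\le C\Big(\frac{\varepsilon^2}{E^2}\|Pav\|^2+\sum_ps_p\|B_pv\|^2+\varepsilon\tau\|v\|^2\Big)\le C\varepsilon\Big(\frac\varepsilon{E^2}\|Pav\|^2+\langle v,Mv\rangle\Big).$$

By (15), $\varepsilon/E^2=3\tau\Lambda/E^2\le384\,\theta$. Since $\varepsilon=6/K$, the third bound in (6) follows. ∎
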